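# An Edge Theorem for Optimistic Value Iteration over Interval MDPs with Concave/Convex Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a continuous-action Interval Markov Decision Process (caIMDP), the bounds on transition probabilities depend on the action. When the lower bounds are concave and the upper bounds convex, robust policies can be synthesized by convex programming. However, bounding their suboptimality requires optimistic value iteration, whose steps are nonconvex and have been left to general-purpose global solvers. We ask which actions these steps need. For continuous concave/convex bounds on a polytope, we show that it suffices to examine the vertices and at most $n-1$ points per edge, where $n$ is the number of states. Each such point is an *arbitrary* zero of a scalar function. Consequently, if the polytope is given with its $E$ edges, bisection solves a step to within $\varepsilon$ times the range of the value function, using $O(nE\log(n/\varepsilon))$ evaluations of the bounds. For $\varepsilon\le(8n)^{-6}$, this is optimal up to an absolute constant on every polytope, even among randomized algorithms that see derivatives. Finally, we extend the edge property to models with several coupling constraints.

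## 1 Introduction

### 1.1 Motivation and Contributions

Delimpaltadakis, Lahijanian, Mazo and Laurenti [1] introduced caIMDPs as abstractions of stochastic control systems. Such an abstraction is used twice. Pessimistic (max-min) value iteration produces a policy and a guaranteed reward. Optimistic (max-max) value iteration bounds the reward of every policy, and so tells the designer whether the abstraction needs refinement.

Three tractable classes for the pessimistic problem are identified in [1]. In two of them, the vertices of the action polytope suffice. The third, with concave lower and convex upper bounds, is the one where continuous actions improve the robust policy. It is also the one where the optimistic problem is nonconvex, and for that problem [1] suggests an SMT solver.

This raises a question: *is there an optimistic counterpart of the vertex principle?* The vertices themselves can miss almost the entire reward (Remark 1). Moreover, the problem has $2n$ nonconvex constraints, so one might expect optimal actions on faces of high dimension. We show that edges suffice. For continuous concave/convex bounds, our results are the following.

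1. On any compact convex action set, an optimistic step attains its maximum on a face of dimension at most one (Proposition 3.2).
2. On a polytope, it suffices to compare the vertices with at most $n-1$ zeros of scalar functions per edge. These functions may have many zeros, and any choice works (Theorem 3.4).
3. Given the $E$ edges, bisection solves a step to relative accuracy $\varepsilon$ with $O(nE\log(n/\varepsilon))$ evaluations, with no smoothness or Lipschitz assumption. For small $\varepsilon$, a matching lower bound holds on every polytope (Theorems 3.6 and 3.7).
4. With $\kappa$ linear equations in place of the single normalization, faces of dimension at most $\kappa$ suffice, and this is sharp. For fixed $\kappa$, the optimal value follows from a number of convex programs that is polynomial in the numbers of variables and vertices (Theorem 5.2).

### 1.2 Related work

For a fixed action, the best distribution is found by the ordering procedure of Givan, Leach and Dean [2]. Jafarpour and Coogan [4] write it in closed form for continuous actions and study relaxations of the pessimistic problem. Continuous inputs are treated through nonconvex optimization in [3]. To our knowledge, no earlier method solves the concave/convex optimistic step globally with effort polynomial in the numbers of states and vertices.

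The step is a *reverse convex* program. Hillestad and Jacobsen showed that the feasible sets of such programs have polytopic convex hulls [5], so the mere existence of a finite sufficient action set is expected from their theory. They also proved an edge property for *one* reverse convex constraint [6]. With more constraints, the dimension of the relevant face generally grows. What is new here is that edges suffice despite $2n$ such constraints, that arbitrary zeros certify global optimality, and the resulting tight complexity.

Three proof ideas come from elsewhere. Chords with antipodal endpoints are used by Kedad-Sidhoum, Medvedev and Meunier [7, Lemmas 3.2–3.3] to cover polytopes by a few convex sets. We apply this idea to arbitrarily many sets, using their ordering. Hiding bits in nested intervals is a standard technique for oracle lower bounds [8, 9]. Testing coverage by homology follows de Silva and Ghrist [10].

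### 1.3 Notation

For a polytope $\mathcal A$, always of dimension at least one, $\mathrm{ver}(\mathcal A)$ is its vertex set and $E$ is its number of edges. The segment between $v$ and $w$ is $[v,w]$. We write $x^+=\max(x,0)$.

## 2 Concave/Convex caIMDPs

### 2.1 The model

**Definition 2.1** (caIMDP [1]). A caIMDP consists of a set $\mathcal Q$ of $n\ge2$ states, an action set $\mathcal A\subset\mathbb R^d$, a reward $R:\mathcal Q\to\mathbb R_{\ge0}$, and bounds $\check P,\hat P:\mathcal Q\times\mathcal A\times\mathcal Q\to[0,1]$ such that
$$\check P\le\hat P,\qquad \sum_{q'}\check P(q,a,q')\le1\le\sum_{q'}\hat P(q,a,q').$$
We call it *concave/convex* if $\mathcal A$ is compact and convex, both bounds are continuous in $a$, $\check P$ is concave in $a$, and $\hat P$ is convex in $a$.

Throughout, caIMDPs are concave/convex. This includes linear bounds. The set of distributions lying between $\check P(q,a,\cdot)$ and $\hat P(q,a,\cdot)$ is denoted by $\Gamma_{q,a}$.

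### 2.2 Optimistic rewards and value iteration

For a horizon $N$ and a factor $\gamma\ge0$, the optimistic cumulative reward is $W_0$, where [1, Section 5.2]
$$W_N=R,\qquad W_{k-1}(q)=R(q)+\gamma\max_{a\in\mathcal A}\max_{p\in\Gamma_{q,a}}p^\top W_k. \tag{1}$$
Thus, each step is an instance of the following problem.

**Problem** (Optimistic step). Given $q\in\mathcal Q$ and $V\in\mathbb R^n$, compute
$$H_\star=\max_{a\in\mathcal A}H(a),\qquad\text{where } H(a)=\max_{p\in\Gamma_{q,a}}p^\top V. \tag{MM}$$

We number the states so that $V_1\ge\dots\ge V_n$, and we write
$$\Delta=V_1-V_n,\qquad l_i(a)=\check P(q,a,q_i),\qquad u_i(a)=\hat P(q,a,q_i).$$
Replacing $V$ by $-V$ covers the min-min problem too.

**Remark 1.** Vertices do not suffice for (MM), even with linear bounds. Let $\mathcal A=[0,1]$ and $V=(1,\dots,1,0)$. Give the first $n-1$ states the interval $[0,a]$, and the last one $[a,1]$. Then $H(a)=\min\{(n-1)a,\,1-a\}$ vanishes at both vertices, whereas $H_\star=1-1/n$.

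## 3 Efficient optimistic value iteration

### 3.1 Reducing the max-max problem to finitely many actions

For $S\subseteq\mathcal Q$, define
$$\sigma_S(a)=\sum_{q'\in S}\hat P(q,a,q')+\sum_{q'\notin S}\check P(q,a,q')-1,$$
and abbreviate $\sigma_j=\sigma_{\{q_1,\dots,q_j\}}$. Then $\sigma_0\le\sigma_1\le\dots\le\sigma_n$ and $\sigma_0\le0\le\sigma_n$.

Call $j\in\{1,\dots,n\}$ a *pivot* at $a$ if $\sigma_{j-1}(a)\le0\le\sigma_j(a)$. The pivots at $a$ form a nonempty set of consecutive integers. The smallest is
$$J(a)=\min\{j\ge1:\sigma_j(a)\ge0\}.$$
Finally, define the continuous convex functions
$$g_j(a)=V_j+\sum_{i<j}(V_i-V_j)u_i(a)-\sum_{i>j}(V_j-V_i)l_i(a).$$
Part (i) of the next lemma restates the ordering procedure [2, 4].

**Lemma 3.1.** For every $a\in\mathcal A$:

(i) $H(a)\le g_j(a)$ for all $j$, with equality if $j$ is a pivot at $a$.

(ii) If $1\le j<n$ and $|\sigma_j(a)|\le\eta$, then $\max\{g_j(a),g_{j+1}(a)\}\le H(a)+\eta\Delta$.

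*Proof.* See Section 7.1. ∎

Hence $H=\min_j g_j$. In general, a minimum of $n$ convex functions can have its only maximizer inside a face of dimension $n-1$. The ordering of the pivots prevents this.

**Proposition 3.2.** Problem (MM) has a maximizer on a face of $\mathcal A$ of dimension at most one.

*Proof.* See Section 7.2. ∎

Along an edge, $H$ is still neither convex nor concave. Nonetheless, no global search is needed there.

**Definition 3.3** (Switching actions). Let $\mathcal A$ be a polytope. A nonempty proper subset $S\subset\mathcal Q$ *switches* on an edge $e$ if $\sigma_S\ge0$ at one endpoint of $e$ and $\sigma_S<0$ at the other. In that case, fix an arbitrary zero $z_{e,S}\in e$ of $\sigma_S$, and call it a *switching action*.

The following is our main result.

**Theorem 3.4.** Let $\mathcal A$ be a polytope. For every choice of switching actions and every $V$, problem (MM) is solved either by a vertex or by a switching action $z_{e,S}$ with $S=\{q_1,\dots,q_j\}$ for some $j<n$. Thus, at most $|\mathrm{ver}(\mathcal A)|+(n-1)E$ actions need to be compared.

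*Proof.* See Section 7.3. ∎

The switching actions are chosen without reference to $V$. Only the ordering of $V$ decides which of them are examined. This gives an exact discretization.

**Corollary 3.5** (to Theorem 3.4). If $\mathcal A$ is a polytope, then restricting each state to the vertices and its switching actions leaves (1) unchanged, for all $R$, $\gamma$ and $N$. This discrete-action IMDP has at most $|\mathrm{ver}(\mathcal A)|+(2^n-2)E$ actions per state.

**Remark 2.** Exponential size is unavoidable, so switching actions should be generated on demand. Let $n\ge4$ and $\mathcal A=[0,1]$. Take all $l_i=0$ and
$$u_1=a,\qquad u_2=\tfrac{1-a}{2},\qquad u_i=2^{1-i}\ \ (3\le i<n),\qquad u_n=1.$$
For $T\subseteq\{3,\dots,n-1\}$, let $\omega_T=\sum_{i\in T}2^{1-i}<1/2$. Consider the unsorted vector $V$ that equals $2$ at state $2$, equals $1$ on $\{1\}\cup T$, and equals $-1$ elsewhere.

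Then $p^\top V\le1+\omega_T$, with equality exactly when $p=u$ on $\{1,2\}\cup T$ and $p=0$ elsewhere. This $p$ is a distribution exactly when $a=1-2\omega_T$. Hence $2^{n-3}$ different actions are each uniquely optimal for some $V$. Adding $1$ makes these vectors nonnegative.

### 3.2 How many evaluations does a step need?

An *evaluation* returns all $l_i(a)$ and $u_i(a)$ at one action $a$. From it, $J(a)$, all $\sigma_j(a)$ and $H(a)$ follow in $O(n)$ operations. Since any zero serves in Theorem 3.4, we can use bisection.

**Algorithm 1** (Optimistic step with accuracy $\varepsilon$)

1. Sort $V$. Set $\delta=\varepsilon/n$ and $K=\lceil2\log_2(n/\varepsilon)\rceil$.
2. Evaluate at every vertex.
3. For every edge $[v,w]$:
   - Evaluate at $v'=(1-\delta)v+\delta w$ and $w'=\delta v+(1-\delta)w$. Name the endpoints so that $J(v')\le J(w')$.
   - For each $j$ with $J(v')\le j<J(w')$, start from $(x,y)=(v',w')$ and bisect $K$ times, maintaining $\sigma_j(x)\ge0>\sigma_j(y)$.
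4. Return the evaluated action with the largest value of $H$, and that value $L$.

**Theorem 3.6.** Let $\mathcal A$ be a polytope given with its vertices and edges, and let $0<\varepsilon\le1/2$. Algorithm 1 makes at most $|\mathrm{ver}(\mathcal A)|+E\,(2+(n-1)K)$ evaluations, and
$$L\le H_\star\le L+\varepsilon\Delta.$$

*Proof.* See Section 7.4. ∎

On a $d$-dimensional simplex, for example, a step takes $O(nd^2\log(n/\varepsilon))$ evaluations. On a cube, $E$ is exponential in $d$. The next result shows that no method based on evaluations can avoid this. In it, an evaluation at $a$ may return any information determined by the bounds on arbitrarily small neighborhoods of $a$ in $\mathcal A$, including derivatives.

**Theorem 3.7.** Fix any polytope $\mathcal A$, any $n\ge2$, any $0<\varepsilon\le(8n)^{-6}$, and $V_j=(n-j)/(n-1)$, so that $\Delta=1$. Suppose that a randomized algorithm makes at most $T$ evaluations and, for all concave/convex bounds, estimates $H_\star$ within $\varepsilon$ with probability at least $2/3$. Then
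$$T\ge\frac{(n-1)E}{240}\log_2\frac1\varepsilon.$$

*Proof.* See Section 7.5. ∎

In this range of $\varepsilon$, the evaluation complexity of (MM) is therefore $\Theta(nE\log(1/\varepsilon))$, with absolute constants.

## 4 Numerical Example

Let $\mathcal A=[0,1]^2$ and $V=(2,1,0)$. Let the three transition intervals be
$$\Big[0,\tfrac{3a_1^2+a_2^2}{4}\Big],\qquad\Big[0,\tfrac14\Big],\qquad\Big[\tfrac{3a_1+a_2}{4},1\Big].$$
Both vertices with $a_1=0$ have $J=3$, and both with $a_1=1$ have $J=1$. Thus, only the two horizontal edges carry relevant switching actions. The eight candidates, rounded to three decimals, are:

| Candidate | $a_1$ on the edge $a_2=0$ | $H$ | $a_1$ on the edge $a_2=1$ | $H$ |
|---|---|---|---|---|
| left vertex | 0 | 0.250 | 0 | 0.750 |
| zero of $\sigma_2$ | 0.618 | 0.823 | 0.264 | 0.854 |
| zero of $\sigma_1$ | 0.758 | **0.863** | 0.457 | 0.814 |
| right vertex | 1 | 0.500 | 1 | 0.000 |

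By Theorem 3.4, the maximum over the whole square is the bold entry, whose exact value is $(11-\sqrt{57})/4$.

## 5 Discussion: suboptimality bounds and richer uncertainty sets

### 5.1 Computing suboptimality bounds

Algorithm 1 brackets $H_\star$, so it can be used without losing soundness.

**Corollary 5.1** (to Theorem 3.6). Let $\mathcal A$ be a polytope and $\tau>0$. In (1), replace each maximum by $L+\tau$, where $L$ is returned by Algorithm 1 with $\varepsilon\Delta\le\tau$. The resulting iterates $\overline W_k$ satisfy, at every state,
$$W_0\le\overline W_0\le W_0+\tau\sum_{i=1}^N\gamma^i.$$

*Proof.* The map $V\mapsto H_\star$ is monotone and commutes with adding constants. Each modified step overestimates the exact step by between $0$ and $\gamma\tau$. The claim follows by induction. ∎

The suboptimality bound of [1] is the difference between an optimistic and a pessimistic reward. For polytopes given by their vertices, both steps can now be solved efficiently in all three classes:

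| Bounds $\check P$ / $\hat P$ | Pessimistic step | Optimistic step |
|---|---|---|
| linear | vertices [1] | one linear program [1] |
| convex/concave | vertices [1] | one convex program [1] |
| concave/convex | $n$ convex programs [1] | **vertices and bisection on edges** |

### 5.2 Several coupling constraints

Edges appear because the intervals are coupled by a single equation, $\sum_i p_i=1$. More generally, let
$$H(a)=\max\{V^\top x:\ x\in\mathbb R^n,\ \ l(a)\le x\le u(a),\ \ Bx=b\}. \tag{2}$$
Here $B$ is a fixed $\kappa\times n$ matrix of rank $\kappa\ge1$, the $l_i$ are continuous and concave, and the $u_i$ are continuous and convex. We assume that (2) is feasible for every $a\in\mathcal A$. An additional interval on the probability of a set of states, as in multi-interval MDPs [11], adds one variable and one equation.

**Theorem 5.2.** Let $\mathcal A$ be a polytope with $f$ faces of dimension at most $\kappa$, and let $H$ be given by (2).

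(i) $H$ attains its maximum $H_\star$ on one of these faces. For every $\kappa$, there is an instance where faces of smaller dimension do not suffice.

(ii) $H_\star$ can be computed from the exact optimal values of at most $f\,n^{\kappa(\kappa+1)}$ convex programs over these faces, using only comparisons and Gaussian elimination.

*Proof.* See Section 7.6. ∎

Since $f\le|\mathrm{ver}(\mathcal A)|^{\kappa+1}$, the number of programs is polynomial for fixed $\kappa$.

## 6 Conclusion

The optimistic step of a concave/convex caIMDP over a polytope is solved exactly by the vertices and arbitrary switching actions on the edges. Bisection approximates these actions, and at high accuracy it uses the fewest evaluations possible, up to a constant.

Two questions remain open. For curved action sets, Proposition 3.2 locates a maximizer but gives no efficient algorithm. For $\kappa\ge2$, we have not determined the optimal number of evaluations.

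## 7 Technical proofs

### 7.1 Proof of Lemma 3.1

(i) Every $p\in\Gamma_{q,a}$ satisfies
$$p^\top V=V_j+\sum_i(V_i-V_j)p_i\le g_j(a).$$
If $j$ is a pivot, set $p_i=u_i(a)$ for $i<j$ and $p_i=l_i(a)$ for $i>j$. The remaining mass is
$$p_j=u_j(a)-\sigma_j(a)=l_j(a)-\sigma_{j-1}(a)\in[l_j(a),u_j(a)].$$
So $p$ is feasible, and it attains equality.

(ii) Direct subtraction gives $g_{r+1}-g_r=(V_r-V_{r+1})\sigma_r$. By monotonicity, $\sigma_r(a)\le\eta$ for $r\le j$, and $\sigma_r(a)\ge-\eta$ for $r\ge j$. Telescoping gives $g_{j'}(a)-g_i(a)\le\eta\Delta$ for $j'\in\{j,j+1\}$ and every $i$. Now take $i=J(a)$. ∎

### 7.2 Proof of Proposition 3.2

Every point of $\mathcal A$ lies in the relative interior of exactly one face. Relative boundary points of that face lie in faces of smaller dimension [12, Section 18]. Since $H$ is continuous, it has maximizers. Choose one, $a$, whose face $F$ has the smallest dimension, and suppose that $\dim F\ge2$.

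Take a plane through $a$ in the affine hull of $F$. For each unit direction $\theta$ in this plane, let $x(\theta)$ be the point where the ray from $a$ leaves $F$. This point depends continuously on $\theta$.

We claim that $x(\theta)$ and $x(-\theta)$ share a pivot for some $\theta$. Suppose not. Let $\Theta$ be the set of $\theta$ such that some pivot at $x(\theta)$ is smaller than some pivot at $x(-\theta)$. Then:

- $\Theta$ is closed, because the set of actions at which a given index is a pivot is closed.
- $\Theta\cup(-\Theta)$ is the whole circle, because pivots always exist and are never shared.
- $\Theta\cap(-\Theta)=\emptyset$, because of two disjoint sets of consecutive integers, one lies entirely below the other.

The sets $\Theta$ and $-\Theta$ are reflections of each other, so both are nonempty. This contradicts the connectedness of the circle and proves the claim.

Let $j$ be a shared pivot. Since $a\in[x(\theta),x(-\theta)]$ and $g_j$ is convex, Lemma 3.1(i) gives
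$$H(a)\le g_j(a)\le\max\{g_j(x(\theta)),g_j(x(-\theta))\}=\max\{H(x(\theta)),H(x(-\theta))\}.$$
Thus, the relative boundary of $F$ contains a maximizer, contradicting the choice of $a$. ∎

### 7.3 Proof of Theorem 3.4

We first prove a lemma that also allows approximate zeros.

**Lemma 7.1.** Let $v,w\in\mathcal A$ with $J(v)\le J(w)$, and let $\eta\ge0$. For each $j$ with $J(v)\le j<J(w)$, let $z_j\in[v,w]$ satisfy $|\sigma_j(z_j)|\le\eta$. If $H\le c$ at $v$, at $w$ and at all $z_j$, then $H\le c+\eta\Delta$ on $[v,w]$.

*Proof.* Put $z_{J(v)-1}=v$ and $z_{J(w)}=w$, and consider any $j$ with $J(v)\le j\le J(w)$. By Lemma 3.1, $g_j\le c+\eta\Delta$ at both $z_{j-1}$ and $z_j$. By convexity, $H\le g_j\le c+\eta\Delta$ on $[z_{j-1},z_j]$. These segments form a path from $v$ to $w$ inside $[v,w]$. They therefore cover $[v,w]$, in whatever order the points $z_j$ occur. ∎

*Proof of Theorem 3.4.* By Proposition 3.2, some edge $e=[v,w]$ contains a maximizer. Name its endpoints so that $J(v)\le J(w)$. For $J(v)\le j<J(w)$, we have $\sigma_j(v)\ge0>\sigma_j(w)$, so $\{q_1,\dots,q_j\}$ switches on $e$. Apply Lemma 7.1 to the corresponding switching actions, with $\eta=0$. ∎

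### 7.4 Proof of Theorem 3.6

The evaluation count and the inequality $L\le H_\star$ are immediate. By Proposition 3.2, it remains to bound $H$ on each edge. Parametrize the edge as $(1-s)v+sw$, with $s\in[0,1]$.

*Near the endpoints.* Let $j=J(v)$. We have $g_j(w)\le V_n+n\Delta$ and $g_j(v)=H(v)\ge V_n$. For $s\le\delta$, convexity gives
$$H((1-s)v+sw)\le(1-s)g_j(v)+s\,g_j(w)\le H(v)+\delta n\Delta\le L+\varepsilon\Delta.$$
The case $s\ge1-\delta$ is symmetric.

*Between $v'$ and $w'$.* A convex or concave function from $[0,1]$ to $[0,1]$ is $(1/\delta)$-Lipschitz on $[\delta,1-\delta]$, by monotonicity of its chord slopes. Hence each $\sigma_j$ is $(n/\delta)$-Lipschitz in $s$ there. After $K$ bisections, $\sigma_j(x)\ge0>\sigma_j(y)$, and the parameters of $x$ and $y$ differ by at most $2^{-K}$. Thus,
$$0\le\sigma_j(x)\le\frac n\delta\,2^{-K}\le\varepsilon.$$
Lemma 7.1, with $c=L$ and $\eta=\varepsilon$, gives $H\le L+\varepsilon\Delta$ on $[v',w']$. ∎

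### 7.5 Proof of Theorem 3.7

Let $m=\lfloor\frac1{10}\log_2(1/\varepsilon)\rfloor$, so that $m\ge\frac1{20}\log_2(1/\varepsilon)$. We hide $m$ bits at each of at least $(n-1)E/2$ separate places.

*Step 1: separating the edges.* Label the vertices *left* or *right* so that the set $\mathcal E$ of edges with one endpoint of each kind has $|\mathcal E|\ge E/2$. A random labeling achieves this on average.

For $e\in\mathcal E$, choose an affine function $s_e$ that equals $0$ at the left endpoint and $1$ at the right one. Choose also an affine function $\rho_e$ that is nonnegative on $\mathcal A$ and vanishes there exactly on $e$. Put
$$M=1+\max_{e\in\mathcal E,\,a\in\mathcal A}|s_e(a)|,\qquad U_e=\{a\in\mathcal A:\rho_e(a)\le M\}.$$
As the $\rho_e$ are multiplied by a growing constant, the compact sets $U_e$ decrease to $e$. Two distinct edges meet at most in a vertex. Thus, for a large enough constant:

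- (a) $-1/4<s_e<5/4$ on $U_e$.
- (b) At any point of $U_e\cap U_{e'}$ with $e\ne e'$, the values $s_e$ and $s_{e'}$ are both below $1/4$ or both above $3/4$.

*Step 2: hiding the bits.* A *site* is a pair $(e,j)$ with $e\in\mathcal E$ and $1\le j<n$. Each site has its own signs $b_1,\dots,b_m\in\{-1,1\}$. Suppressing the site from the notation, define
$$h_r=\frac{8^{-r}}{8n},\qquad c_0=\frac14+\frac j{2n},\qquad c_r=c_{r-1}+\frac{b_rh_{r-1}}4.$$
For $0\le r\le m$, let $I_r=[c_r-h_r,c_r+h_r]$, and let $[\alpha_r,\beta_r]=[c_r-h_r/2,\,c_r+h_r/2]$ be its middle half. For $r\ge1$, the two possible positions of $I_r$ are disjoint and lie in $[\alpha_{r-1},\beta_{r-1}]$. The intervals $I_0$ for $j=1,\dots,n-1$ are disjoint, occur in increasing order, and lie in $(1/4,3/4)$.

Define the convex functions
$$\phi_{e,j}(s)=\frac1n\max_{0\le r\le m}4^{-r}(\alpha_r-s)^+,\qquad \psi_{e,j}(s)=\frac1n\max_{0\le r\le m}4^{-r}(s-\beta_r)^+.$$
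To *plant* a site means to include in both maxima a further index $r=m+1$, with $\alpha_{m+1}=\beta_m$ and $\beta_{m+1}=\alpha_m$.

For $r\le m$, the terms with index greater than $r$ have no effect outside $I_r$. To see this for $\phi_{e,j}$, note that $\alpha_{r'}\le\beta_r$ for all $r'>r$. To the right of $I_r$, these terms therefore vanish. To its left, $\beta_r-s<3(\alpha_r-s)$, so term $r$ dominates them. The argument for $\psi_{e,j}$ is symmetric.

*Step 3: the bounds.* For $1\le j<n$, let
$$\Phi_j(a)=\max_{e\in\mathcal E}\big(\phi_{e,j}(s_e(a))-\rho_e(a)\big)^+,\qquad \Psi_j(a)=\max_{e\in\mathcal E}\big(\psi_{e,j}(s_e(a))-\rho_e(a)\big)^+.$$
These functions are continuous and convex. The term of $e$ vanishes outside $U_e$ by the choice of $M$, and it is at most $1/n$ inside $U_e$ by (a). Set
$$u_j=\tfrac1n+\Phi_j,\qquad l_{j+1}=\tfrac1n-\Psi_j,\qquad l_1=u_n=\tfrac1n.$$
These are valid concave/convex bounds. The uniform distribution is always feasible and has value $1/2$.

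*Step 4: the optimal values.* Suppose that no site is planted. We claim that $\Phi_i(a)>0$ and $\Psi_j(a)>0$ cannot both hold with $i\le j$. Otherwise, $a\in U_e\cap U_{e'}$ for some edges with
$$s_e(a)<\alpha_m^{(e,i)}<\tfrac34,\qquad s_{e'}(a)>\beta_m^{(e',j)}>\tfrac14.$$
If $e\ne e'$, this contradicts (b). If $e=e'$, it contradicts $\alpha_m^{(e,i)}\le\beta_m^{(e,j)}$.

Given $a$, let $j$ be the first index with $\Phi_j(a)>0$, or $j=n$ if there is none. By the claim, $u_i(a)=1/n$ for $i<j$ and $l_i(a)=1/n$ for $i>j$. So $g_j(a)=1/2$, and hence $H_\star=1/2$.

Now suppose that $(e,j)$ is planted. At the point of $e$ where $s_e=c_m$, both $\Phi_j$ and $\Psi_j$ are at least
$$\frac{4^{-m-1}h_m}{2n}=\frac{32^{-m}}{64n^2}.$$
Starting from the uniform distribution, move this much mass from $q_{j+1}$ to $q_j$. Since $32^m\le\varepsilon^{-1/2}$ and $512n^3\le\varepsilon^{-1/2}$, we obtain
$$H_\star-\tfrac12\ge\frac{32^{-m}}{64n^3}\ge8\varepsilon.$$

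*Step 5: counting evaluations.* For each site, let $D_r=\{a\in U_e:s_e(a)\in I_r\}$. These sets are compact. The sets $D_0$ do not depend on the signs, and those of different sites are disjoint, by (b) and Step 2. An evaluation outside $D_r$ depends neither on the site's signs $b_{r+1},\dots,b_m$ nor on whether the site is planted.

Fix all signs and one site. Run the algorithm with the same random seed on the unplanted instance and on the instance with that site planted. Both answers are correct with probability at least $1/3$, and then they differ, by Step 4. The runs can differ only if the unplanted run evaluates in the site's set $D_m$. Therefore, the unplanted run visits, in expectation, at least $(n-1)|\mathcal E|/3$ of the sets $D_m$.

Finally, take the signs independent and uniform, and reveal them only as needed during the unplanted run. Suppose that the algorithm evaluates at a point $a\in D_0$ of a site with $r$ signs revealed. While $r<m$ and $a\in D_r$, reveal the next sign and increase $r$. The answer to the evaluation is then determined by the revealed signs, so the others remain independent and uniform.

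Each new sign keeps $a$ inside the next set with probability at most $1/2$. Hence an evaluation reveals at most two signs in expectation. A visit to $D_m$ implies that all $m$ signs of that site have been revealed. Consequently,
$$2T\ge\frac{m(n-1)|\mathcal E|}{3}\ge\frac{m(n-1)E}{6},$$
which gives the stated bound. ∎

### 7.6 Proof of Theorem 5.2

Let $B_i$ be the $i$-th column of $B$. For $t\in\mathbb R^\kappa$, put $r_i(t)=V_i-B_i^\top t$. Linear programming duality gives $H(a)=\min_t g(a,t)$, where
$$g(a,t)=b^\top t+\sum_i\max\{r_i(t)\,l_i(a),\ r_i(t)\,u_i(a)\}.$$
This function is continuous, and convex in $t$. It is also convex in $a$, because the $i$-th term equals $r_i(t)u_i(a)$ when $r_i(t)\ge0$, and $r_i(t)l_i(a)$ otherwise.

Moreover, $g(a,\cdot)$ is affine on each cell of the arrangement of hyperplanes $r_i(t)=0$, taken over the nonzero columns. Since $B$ has rank $\kappa$, the cells contain no lines. The minimum is therefore attained in the vertex set $\mathcal T$ of the arrangement. This set does not depend on $a$, and $|\mathcal T|\le n^\kappa$. In particular, $H$ is continuous.

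**(i)** Choose a maximizer $a$ whose face $F$ has the smallest dimension, and suppose that $\dim F>\kappa$. Define the exit points $x(\theta)$ as in Section 7.2, now in a $(\kappa+1)$-dimensional section through $a$, so that $\theta$ ranges over the sphere $S^\kappa$.

Let $C=\max_{t\in\mathcal T}\|t\|^2$ and $\eta>0$. Let $t(\theta)$ be the unique minimizer of $g(x(\theta),t)+\eta\|t\|^2$. Comparison with a minimizer of $g(x(\theta),\cdot)$ in $\mathcal T$ gives
$$\|t(\theta)\|^2\le C,\qquad g(x(\theta),t(\theta))\le H(x(\theta))+\eta C.$$
Boundedness and uniqueness imply that $t(\theta)$ is continuous.

By the Borsuk–Ulam theorem, every continuous map $S^\kappa\to\mathbb R^\kappa$ takes equal values at some antipodal pair [13]. Let $t=t(\theta)=t(-\theta)$. Convexity in the action gives
$$H(a)\le g(a,t)\le\max\{H(x(\theta)),H(x(-\theta))\}+\eta C.$$
Letting $\eta\to0$ shows that the compact relative boundary of $F$ contains a maximizer, a contradiction.

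For sharpness, take $\mathcal A=[0,1]^\kappa$ and $2\kappa$ probabilities satisfying
$$x_{2i-1}+x_{2i}=\tfrac1\kappa,\qquad x_{2i-1}\in[0,\tfrac{a_i}\kappa],\qquad x_{2i}\in[\tfrac{a_i}\kappa,\tfrac1\kappa].$$
Let $V$ equal $1$ at odd indices and $0$ at even ones. Then $H(a)=\frac1\kappa\sum_i\min\{a_i,1-a_i\}$, whose only maximizer is the center of the cube.

**(ii)** For a face $F$ and a nonempty $I\subseteq\mathcal T$, let
$$\mu_{F,I}=\min_{a\in F}\max_{t\in I}g(a,t).$$
This is the value of a convex program. Compute it whenever $\dim F\le\kappa$ and $|I|\le\dim F+1$. There are at most $f\,n^{\kappa(\kappa+1)}$ such pairs.

For $c\in\mathbb R$, the set $X_F(c)=\{a\in F:H(a)\le c\}$ is the union, over $t\in\mathcal T$, of the compact convex sets $\{a\in F:g(a,t)\le c\}$. Their nerve is the simplicial complex $\mathcal N_F(c)=\{I:\mu_{F,I}\le c\}$. By the nerve theorem, a finite union of compact convex sets is homotopy equivalent to its nerve [14].

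Say that $c$ *passes* if, for every face $F$ of dimension $r\le\kappa$, the reduced homology of $\mathcal N_F(c)$ over $\mathbb F_2$ vanishes in degree $r-1$. For $r=0$, this means that the complex is nonempty. The test involves only sets $I$ with $|I|\le r+1$. It therefore reduces to comparisons with the computed values and Gaussian elimination.

If $c\ge H_\star$, then $X_F(c)=F$ for every $F$, so $c$ passes.

If $c<H_\star$, take a face $F$ of smallest dimension $r$ with $X_F(c)\ne F$. By (i), $r\le\kappa$. If $r=0$, then $X_F(c)$ is empty and $c$ fails. Otherwise, $X_F(c)$ contains the relative boundary of $F$ and misses a relative interior point. Radial projection from that point retracts $X_F(c)$ onto this boundary, which is an $(r-1)$-sphere. So the reduced homology in degree $r-1$ is nonzero, and $c$ fails.

Thus, $c$ passes exactly when $c\ge H_\star$. The outcome depends only on which computed values are at most $c$. Hence $H_\star$ is the smallest computed value that passes. ∎
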